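# On Categorial Grammars with Few Types and Their Fixed-Parameter Learnability from Smoothed Class-Based Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa Florêncio and Fernau [1] showed that fitting a categorial grammar to positive structures is W[2]-hard when the parameter is lexical ambiguity. For large lexicons they proposed another parameter, the number of distinct types. We show that it makes exact learning from plain strings tractable in a smoothed probabilistic model.

In this model a source draws a grammatical sequence of lexical classes and then, independently, one symbol from each class. Every grammatical sequence of length $n$ has probability at least $q^n$, and every symbol has probability at least $1/M$ within its class. The sequence probabilities undergo a small random perturbation that preserves the language. We give a learner, fixed-parameter tractable in the number of types (subtypes included), that with high probability finds a grammar for exactly the target language from $O(M\log M)$ strings. The order $M\log M$ is optimal. The constant depends on the number of types, $q$, the width of the perturbation and the confidence. It is necessarily not computable, but we give an explicit constant for learning the strings up to any given length.

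The proof shows that perturbation makes every distinction that matters for grammaticality visible to iterated statistics of pairs. For unambiguous weighted grammars, almost all weights need no perturbation. If local pseudorandom generators of every polynomial stretch exist, the perturbation cannot be omitted in general.

*Keywords:* grammar induction, categorial grammar, parameterized complexity, smoothed analysis, positive data, Hölder means

## 1. Introduction

We study the following problem. A classical categorial grammar uses only $d$ distinct types, but its lexicon $\Sigma$ is very large. Given positive strings, can its language be found with effort $f(d)\cdot|\Sigma|^{O(1)}$?

Building on Buszkowski and Penn [2], Kanazawa [3] proved that grammars of bounded lexical ambiguity are identifiable in the limit. The associated computational problems are hard. Consistency with a set of strings is NP-hard even for rigid grammars [4], and consistency with a set of structures is W[2]-hard in the ambiguity bound [1]. The tractable cases in [1] use parameters that bound the size of the whole sample. In their conclusions, Costa Florêncio and Fernau single out $|\Sigma|$ as the least realistic of these parameters and suggest the number of distinct types instead.

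With $d$ types there are at most $2^d$ kinds of symbols, and finitely many grammars over these kinds. The difficulty is to sort the lexicon, which can be done in exponentially many ways. Comparing co-occurrence statistics need not help. A grammar can impose a parity constraint on many positions that leaves no trace on any smaller set of positions.

We show that all such obstacles are unstable, in the sense of smoothed analysis [5]. An adversary chooses a grammar and a source that generates its strings through lexical classes (Def. 1). The probabilities of the class sequences are then raised to a random power close to 1, and each class receives a random weight close to 1. The learner sees only independent positive strings. Our results are these.

- After the perturbation, with high probability, a partition of the lexicon that cannot be refined by statistics of pairs already determines which short strings are grammatical (Theorem 6). This holds for arbitrary languages.
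- One algorithm, given only $d$ and the sample, finds with high probability a grammar for exactly the target language. The grammar has least Hölder norm among those with at most $d$ types (Theorem 11). For fixed parameters, $O(|\Sigma|\log|\Sigma|)$ strings suffice if the symbols of each class are equally frequent, and $O(|\Sigma|\log^2|\Sigma|)$ if they follow Zipf's law.
- For an unambiguous weighted grammar, the same algorithm works without perturbation for almost all weights (Corollary 12).
- Under a standard cryptographic assumption, no fixed-parameter learner works for all weights (Theorem 13).

*Related work.* Identification of context-free languages from random text, without efficiency bounds, goes back to Horning [6] and Angluin [7]. Distributional learners with guarantees restrict the grammar, for example to unambiguous NTS grammars [8] or to grammars with anchor words [9]. Local statistics of uniform-depth grammars are studied in [10]. We restrict the source and the number of types, but not the shape of the grammar.

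Class-based sources are those of Brown et al. [11], and grouping symbols by their sets of categories is due to Kupiec [12]. Stratos et al. [13] recover the classes of a bigram source under a rank condition. Zhang and Tan [14] recover the communities of a hypergraph block model efficiently when their second-order degree profiles differ. Feldman, Perkins and Vempala [15] prove lower bounds for statistical algorithms when low-order correlations vanish. Our contribution is to prove a suitable separation condition rather than assume it.

That a generic bias exposes low-order correlations is known from learning Boolean functions from labeled examples under product distributions [16, 17]. Here there are no labels, the underlying distribution need not be a product, and all positions share one bias. A bias alone is then insufficient (Example 5). The spectral step in Section 5 uses the familiar method of projection and sample splitting [18].

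For a list $D$ of strings, $\|D\|$ is its total length. Unmarked norms of vectors and matrices are Euclidean and spectral norms.

## 2. Grammars and Sources—Definitions and Examples

*Types* are built from primitive types, among them a constant $t$, by the operators $\backslash$ and $/$. They combine by the rules $A,\,A\backslash B\Rightarrow B$ and $B/A,\,A\Rightarrow B$. A *grammar* $G$ assigns a finite set $G(x)$ of types to each symbol $x\in\Sigma$. A *parse* of $x_1\cdots x_n$ is a derivation of $t$ from types $A_i\in G(x_i)$, and $\mathrm L(G)$ is the set of strings that have a parse. The grammar is *unambiguous* if no string has two parses. Every context-free grammar that does not generate the empty string can be effectively converted into a categorial grammar [19].

We say that $G$ has *at most $d$ types* if its assigned types have at most $d$ distinct subtypes in total, counting each type as a subtype of itself. As in [1], the *Hölder norm* of $G$ is the $p$-norm of the vector $(|G(x)|)_{x\in\Sigma}$. We fix $p\in\{1,2,\dots\}\cup\{\infty\}$. The cases $p=1$ and $p=\infty$ give the sum-value and the max-value. Target languages are nonempty and use every symbol of $\Sigma$.

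**Def. 1** *A* source *for $L\subseteq\Sigma^+$ is a triple $(\mathrm{cl},Q,\varphi)$ such that:*

1. *$\mathrm{cl}$ maps $\Sigma$ onto a set $\Gamma$ of* classes*, and extends letterwise to strings;*
2. *$Q$ is a probability distribution on $\Gamma^+$ whose support $K$ satisfies $L=\mathrm{cl}^{-1}(K)$;*
3. *$\varphi:\Sigma\to(0,1]$ sums to 1 on each class.*

*The source emits $x_1\cdots x_n$ with probability $Q(\mathrm{cl}(x_1\cdots x_n))\prod_i\varphi(x_i)$. It is* $q$-spread *if $Q(w)\ge q^{|w|}$ for all $w\in K$, where $0<q\le1$. Its* rarity *is $M=\max(2,\max_x1/\varphi(x))$.*

Strings over $\Gamma$ are called *patterns*. A *source for a grammar* $G$ with at most $d$ types is a source for $\mathrm L(G)$ that has at most $2^d$ classes, on each of which $G$ is constant. The natural choice is $\mathrm{cl}(x)=G(x)$. Always $|\Sigma|\le|\Gamma|M$. Uniform frequencies within classes give $M=O(|\Sigma|)$, and Zipf's law gives $M=O(|\Sigma|\log|\Sigma|)$.

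**Def. 2** *Let $0<\sigma\le1/2$. Choose $\beta\in[1,1+\sigma]$ and $\lambda_a\in[1-\sigma,1]$, $a\in\Gamma$, uniformly and independently. The* $\sigma$-perturbation *of a source replaces $Q$ by*

$$P(w)=\frac1Z\,Q(w)^\beta\lambda^w,\qquad \lambda^w=\prod_i\lambda_{w_i},$$

*where $Z\le1$ is the normalizing constant.*

The perturbation is drawn once, before sampling, and is hidden from the learner. It changes neither $L$ nor $\varphi$.

**Ex. 3** *The grammar $H$ with $0\mapsto t,\ t/t,\ o/o$ and $1\mapsto o,\ t/o,\ o/t$ has six types. It generates the nonempty patterns with an even number of 1s. For any map $\mathrm{cl}$ from $\Sigma$ onto $\{0,1\}$, its* lift *$H\circ\mathrm{cl}$ is a grammar over $\Sigma$ with the same six types.*

Sources arise from weighted grammars as follows. Let $H$ be a grammar over $\Gamma$. Give a positive weight to each type assignment and to each instance of the two rules over the types of $H$. The weight of a parse is the product of the weights it uses. Call the weight vector $\theta$ *admissible* if the total weight of all parses is finite, and let $Q_\theta(w)$ be proportional to the total weight of the parses of $w$. A parse of $w$ has $2|w|-1$ factors, so $Q_\theta$ is $q$-spread for some $q>0$.

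## 3. Frames and Stable Partitions

Fix $\ell\ge2$, and call strings of length at most $\ell$ *short*. Let $P$ be a distribution on patterns with support $K$. Let $u(a)$ be the probability that a pattern drawn from $P$ is short and that a uniformly chosen position of it carries $a$. We consider only the case that all $u(a)$ are positive.

Let $\pi$ be a partition of $\Gamma$. A *frame* of $\pi$ is a product $c=C_1\times\cdots\times C_n$ of blocks, viewed as a set of patterns. It is *mixed* if it contains patterns both inside and outside $K$. Through $\mathrm{cl}$ we also regard $\pi$ as a partition of $\Sigma$, and frames as sets of strings over $\Sigma$. A learner that knows this partition of $\Sigma$ can see the frame of a string, though not its pattern.

A *test* is a triple $\tau=(c,i,j)$, where $c$ is a frame of length between 2 and $\ell$ and $i\ne j$ are positions. Put

$$B_\tau(a,b)=\frac{P(w\in c,\ w_i=a,\ w_j=b)}{u(a)u(b)} .$$

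**Def. 4** *The partition $\pi$ is* $\eta$-stable *if $|B_\tau(a,b)-B_\tau(a',b)|\le\eta$ for all tests $\tau$, all $a,a'$ in a common block and all $b\in\Gamma$. The distribution $P$ is* $(\ell,\eta)$-transparent *if*

- (T1) *every class occurs in a short pattern of $K$, and $P(w)\ge\ell\eta$ for all short $w\in K$;*
- (T2) *no $\eta$-stable partition has a mixed frame of length between 2 and $\ell$.*

Transparency is preserved when $\eta$ decreases. The next example shows that neither half of the perturbation ensures it alone.

**Ex. 5** *Let $\Gamma=\{0,1\}$, and let $\pi$ have one block.*

*If $Q$ is uniform on the patterns of length 3 with even parity, then raising it to the power $\beta$ changes nothing. Any two positions remain independent and uniform.*

*Now let $Q(w)=2^{-6}\big(1+(w_1-w_2)(w_3-w_4)(w_5-w_6)\big)$ on patterns of length 6, and keep $\beta=1$. Any two positions avoid one of the three pairs, and summing over that pair cancels the product, whatever $\lambda$ is. So any two positions are independent and identically distributed.*

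*In both cases $\pi$ is 0-stable and has a mixed frame.*

## 4. Hölder Means and the Effect of Perturbation

**Thm. 6** *There is a positive integer $c_0$ with the following property. Let $\kappa,\ell\ge2$ and $0<\delta<1$. Consider a $q$-spread source with at most $\kappa$ classes, each occurring in a pattern of $K$ of length at most $\ell$. Put*

$$\Lambda=\frac{\kappa\ell}{q\sigma\delta},\qquad \eta=\Lambda^{-c_0\ell(\kappa+\ell)} .$$

*With probability at least $1-\delta$, its $\sigma$-perturbation is $(\ell,\eta)$-transparent.*

### 4.1. Explanation of the proof

**From pairs to counts.** Within a frame of a stable partition, positions are almost pairwise independent. If this holds for many $\lambda$, it holds for all $\lambda$, because the covariances are polynomials up to normalization. Covariances govern how the marginals move with $\lambda$. Integrating shows that the numbers of occurrences of the classes are distributed almost as if all positions were independent.

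**From counts to patterns.** Counts do not determine the order of the classes. They do determine it when each block is filled with a single class throughout. Comparison with such patterns fixes the Hölder mean of order $\beta$ of $Q$ over the patterns with given counts, at a value independent of $\beta$. If one of these patterns is ungrammatical, that mean increases strictly with $\beta$. Hence only a very short interval of exponents is possible.

### 4.2. The proof

We use the Remez-type inequality of Brudnyi and Ganzburg [20]. If $R$ is a real polynomial of total degree at most $r$ in $g$ variables, and $E\subseteq[0,1]^g$ has measure $|E|>0$, then

$$\sup_{[0,1]^g}|R|\le(4g/|E|)^r\sup_E|R| .\tag{1}$$

**Proof of Theorem 6.** Put $\gamma=(q^2/4)^\ell/\ell$ and $\delta'=\delta/(2\kappa^\kappa)$. Define

$$\varepsilon_0=\frac{2\eta}{\gamma},\qquad
\varepsilon_1=\frac{4\varepsilon_0}{\gamma^2}\Big(\frac{4\kappa}{\delta'\sigma^\kappa}\Big)^{2\ell},\qquad
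\varepsilon_2=15\,\ell^2\kappa^2\,22^{\kappa\ell}\varepsilon_1,\qquad
\varepsilon_3=\frac{\varepsilon_2}{\gamma^{\ell}} .$$

Since $\varepsilon_3/\eta\le\Lambda^{O(\ell(\kappa+\ell))}$, we can choose the absolute constant $c_0$ so that

$$32\,\kappa^\ell\varepsilon_3\le\sigma\delta' .\tag{2}$$

In particular, $\varepsilon_0\le\varepsilon_1\le\varepsilon_3\le1/2$ and $\eta\le\gamma$.

For short $w\in K$ and $\lambda\in[1/4,1]^\Gamma$ we have $Q(w)^\beta\lambda^w\ge\ell\gamma$. As $Z\le1$, every perturbation satisfies (T1) and $u(a)\ge\gamma$.

For (T2), fix a partition $\pi$ with a mixed frame $c=C_1\times\cdots\times C_n$, where $2\le n\le\ell$. Call $\beta$ *bad* if, for this $\beta$, the partition is $\eta$-stable with probability more than $\delta'$ over $\lambda$. We will show that any two bad values differ by at most $\sigma\delta'$. Then $\pi$ is $\eta$-stable with probability at most $2\delta'$. There are at most $\kappa^\kappa$ partitions, so the theorem follows.

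Fix a bad $\beta$. The set $E\subseteq[1-\sigma,1]^\Gamma$ of those $\lambda$ for which $\pi$ is $\eta$-stable has measure at least $\delta'\sigma^\kappa$. For $\lambda\in(0,1]^\Gamma$ put

$$F(\lambda)=\sum_{w\in c}Q(w)^\beta\lambda^w,\qquad P_\lambda(w)=\frac{Q(w)^\beta\lambda^w}{F(\lambda)}\quad(w\in c).$$

Thus $P_\lambda$ is the perturbed distribution conditioned on $c$. We have $F\le1$ everywhere and $F\ge\gamma$ on $[1/4,1]^\Gamma$.

*Step 1: covariances are small on a large box.* Let $\lambda\in E$. For a class $a$ in a block $C$ put $\nu_a=u(a)/u(C)$, where $u(C)=\sum_{b\in C}u(b)\le1$. Then $\nu_a\ge u(a)\ge\gamma$.

Let $i\ne j$. Stability for the tests $(c,i,j)$ and $(c,j,i)$ shows that $B_{(c,i,j)}$ varies by at most $2\eta$ on $C_i\times C_j$. Its mean with weights $\nu_a\nu_b$ is $P(c)/(u(C_i)u(C_j))$. Multiplying by $u(a)u(b)/P(c)$ and using $P(c)\ge\gamma$, we obtain, for $a\in C_i$ and $b\in C_j$,

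$$|P_\lambda(w_i=a,\,w_j=b)-\nu_a\nu_b|\le\varepsilon_0\nu_a\nu_b .$$

Summing over $b$ gives

$$|P_\lambda(w_i=a)-\nu_a|\le\varepsilon_0\nu_a .\tag{3}$$

So on $E$ the covariance of the events $w_i=a$ and $w_j=b$ is at most $4\varepsilon_0$ in absolute value. This covariance, multiplied by $F(\lambda)^2$, is a polynomial in $\lambda$ of degree at most $2\ell$. By (1),

$$|\mathrm{Cov}_\lambda(w_i=a,\ w_j=b)|\le\varepsilon_1\qquad\text{for all }\lambda\in[1/4,1]^\Gamma,\ i\ne j.\tag{4}$$

*Step 2: the generating function is almost a product.* Fix $\lambda^*\in E$, and let $\nu$ be the vector belonging to it. Given $y\in[1/2,1]^\Gamma$, put $z_a=\ln y_a\in[-1,0]$. The path $\lambda_a(\xi)=\lambda^*_ae^{\xi z_a}$, $0\le\xi\le1$, stays in $[1/4,1]^\Gamma$.

Let $\rho_i(\xi)$ be the distribution of $w_i$ under $P_{\lambda(\xi)}$. Along the path, the derivative of the probability of an event is its covariance with $\sum_jz_{w_j}$. Separating the term $j=i$ and applying (4) to the others, we get

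$$\rho_i'(a)=\rho_i(a)\big(z_a-\langle\rho_i,z\rangle\big)+e_i(a),\qquad\|e_i\|_1\le\ell\kappa^2\varepsilon_1 .$$

The same equation without the error term is solved by

$$\bar\rho_i(a)=\frac{\nu_ae^{\xi z_a}}{\sum_{b\in C_i}\nu_be^{\xi z_b}}\qquad(a\in C_i).$$

On probability vectors, the right-hand side without the error term is 2-Lipschitz in the 1-norm. By (3), the two solutions start at distance at most $\varepsilon_0$. Grönwall's inequality therefore gives

$$\|\rho_i-\bar\rho_i\|_1\le e^2(\varepsilon_0+\ell\kappa^2\varepsilon_1)\le15\,\ell\kappa^2\varepsilon_1 .$$

The derivative of $\ln\big(F(\lambda(\xi))/F(\lambda^*)\big)$ is $\sum_i\langle\rho_i,z\rangle$. The derivative of $\ln\prod_i\sum_{a\in C_i}\nu_ae^{\xi z_a}$ is $\sum_i\langle\bar\rho_i,z\rangle$. Both functions start at 0 and are nonpositive. We integrate up to $\xi=1$ and use that the exponential function is 1-Lipschitz on $(-\infty,0]$. Writing $\lambda^*y$ for the coordinatewise product, we find

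$$\Big|\frac{F(\lambda^*y)}{F(\lambda^*)}-\prod_{i=1}^n\sum_{a\in C_i}\nu_ay_a\Big|\le15\,\ell^2\kappa^2\varepsilon_1\qquad\text{for all }y\in[1/2,1]^\Gamma.\tag{5}$$

*Step 3: comparing coefficients.* The difference in (5) is a polynomial of degree at most $\ell$ in each variable. Interpolate in each variable at the nodes $\frac12+\frac j{2\ell}$, $0\le j\le\ell$. The absolute values of the coefficients of the $j$th Lagrange polynomial add up to at most $(4\ell)^\ell/(j!(\ell-j)!)$. The sum of these bounds is $(8\ell)^\ell/\ell!<22^\ell$. Hence every coefficient of the difference is at most $\varepsilon_2$ in absolute value.

The *count vector* of a pattern records how often each class occurs in it. For a count vector $k$ that occurs in $c$, let $m_k$ be the number of patterns in $c$ that have it. Let $A_k(\beta)$ be the average of $Q(w)^\beta$ over these patterns. The coefficient of $y^k$ gives

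$$m_k\,\Big|\frac{A_k(\beta)\,(\lambda^*)^k}{F(\lambda^*)}-\nu^k\Big|\le\varepsilon_2 .$$

Now $\nu^k\ge\gamma^\ell$ and $\varepsilon_3\le1/2$. So for every count vector $k$ occurring in $c$,

$$A_k(\beta)>0\quad\text{and}\quad|\ln A_k(\beta)-\alpha(k)|\le2\varepsilon_3,\tag{6}$$

where $\alpha(k)=\ln F(\lambda^*)+\sum_ak_a\ln(\nu_a/\lambda^*_a)$ is an affine function of $k$.

*Step 4: monotonicity of Hölder means.* Choose a pattern in $c\setminus K$, independently of $\beta$, and from now on let $k$ be its count vector. Define a random pattern $W\in c$ as follows. For each block $C$ that occurs $n_C\ge1$ times in $c$, pick one class $a\in C$ with probability $k_a/n_C$, and write it at all these $n_C$ positions.

The expected count vector of $W$ is $k$. Moreover, each value of $W$ is the only pattern in $c$ with its count vector. By (6) we have $Q(W)>0$, and since $\alpha$ is affine,

$$|\ln A_k(\beta)-\beta\omega|\le4\varepsilon_3,\qquad\text{where }\omega=\mathbb E\ln Q(W).$$

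The number $\omega$ does not depend on $\beta$. So the function $J(\beta)=\beta^{-1}\ln A_k(\beta)$ is within $4\varepsilon_3$ of $\omega$ at every bad $\beta$.

Let $m'$ be the number of patterns in $c\cap K$ with count vector $k$. By (6) and the choice of $k$, we have $1\le m'<m_k\le\kappa^\ell$. Summing over these $m'$ patterns,

$$J(\beta)=\ln\Big(\frac1{m'}\sum_wQ(w)^\beta\Big)^{1/\beta}-\frac1\beta\ln\frac{m_k}{m'} .$$

The first term is the logarithm of a Hölder mean, so it is nondecreasing in $\beta$. Also $\ln(m_k/m')\ge1/m_k\ge\kappa^{-\ell}$. For bad values $\beta_1<\beta_2$, both in $[1,2]$, it follows that

$$8\varepsilon_3\ge J(\beta_2)-J(\beta_1)\ge\frac{\beta_2-\beta_1}{4\kappa^\ell}.$$

By (2), $\beta_2-\beta_1\le\sigma\delta'$, as required. □

## 5. Learning the Lexicon from Positive Samples

A sample of nearly linear size misses most pairs of symbols. An unstable partition can nevertheless be refined, because the matrices of pair probabilities have small rank.

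We use the matrix Bernstein inequality [21, Theorem 1.6]. Let $Z_1,\dots,Z_m$ be independent random $N\times N$ matrices of mean zero. Suppose that $\|Z_i\|\le R$ and $\|\mathbb EZ_iZ_i^{\mathsf T}\|,\|\mathbb EZ_i^{\mathsf T}Z_i\|\le V$. Then

$$\Pr\Big[\Big\|\frac1m\sum_iZ_i\Big\|\ge\varepsilon\Big]\le2N\exp\Big(-\frac{m\varepsilon^2/2}{V+R\varepsilon/3}\Big).\tag{7}$$

In Lemma 7 and Proposition 8, the source $(\mathrm{cl},P,\varphi)$ has at most $\kappa$ classes and rarity at most $M$. The algorithms are given $\kappa,\ell,\eta,\delta$ and $M$.

**Lem. 7** *Suppose that $P$ satisfies (T1). Let a partition $\pi$ of $\Gamma$ be given as a partition of $\Sigma$. From $(\kappa\ell/(\eta\delta))^{O(1)}M\log M$ strings, in time polynomial in the sample size and $\kappa^\ell$, one can compute a refinement $\pi'$ of $\pi$ such that, with probability at least $1-\delta$, no class is split, and $\pi'\ne\pi$ unless $\pi$ is $\eta$-stable.*

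**Proof.** Put $\varepsilon=\eta^4/(56\kappa)$ and $\mu(x)=u(\mathrm{cl}(x))\varphi(x)$. By (T1),

$$u(a)\ge\eta,\qquad\mu(x)\ge\eta/M,\qquad B_\tau\le\eta^{-2}.$$

Also $\sum_x\mu(x)\le1$ and $|\Sigma|\le\kappa M$. There are at most $\ell^3\kappa^\ell$ tests. Put $\chi=\log(\ell^3\kappa^{\ell+2}M/\delta)$. We use three independent batches of strings. Their sizes are chosen so that each batch fails with probability at most $\delta/3$, after a union bound over tests, symbols and coordinates.

*First batch: frequencies.* The number $\mu(x)$ is the expected fraction of positions that carry $x$, where long strings contribute 0. By Chernoff's bound, $O(M\chi/(\eta\varepsilon^2))$ strings give estimates with $|\hat\mu(x)-\mu(x)|\le\varepsilon\mu(x)$ for all $x$. We treat $\hat\mu$ as fixed from now on.

*Second batch: a subspace.* Fix a test $\tau=(c,i,j)$, and associate a $\Sigma\times\Sigma$ matrix $X$ with a random string. If the string lies in $c$ and has $x$ and $y$ at positions $i$ and $j$, then $X$ has the single nonzero entry $X(x,y)=(\hat\mu(x)\hat\mu(y))^{-1/2}$. Otherwise $X=0$.

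The pair $(x,y)$ occurs with probability $B_\tau(\mathrm{cl}(x),\mathrm{cl}(y))\mu(x)\mu(y)$. Hence row $x$ of $T=\mathbb EX$ equals

$$\frac{\mu(x)}{\sqrt{\hat\mu(x)}}\,v_{\mathrm{cl}(x)},\qquad\text{where }v_a(y)=B_\tau(a,\mathrm{cl}(y))\,\frac{\mu(y)}{\sqrt{\hat\mu(y)}} .$$

So $T$ has rank at most $\kappa$, and $\|v_a\|\le\sqrt2\,\eta^{-2}$. If $|B_\tau(a,b)-B_\tau(a',b)|>\eta$ for some $b$, then $\|v_a-v_{a'}\|^2>\eta^2u(b)/2$, and therefore

$$\|v_a-v_{a'}\|>\eta^2/2.\tag{8}$$

We have $\|X\|\le2M/\eta$. The matrices $\mathbb EXX^{\mathsf T}$ and $\mathbb EX^{\mathsf T}X$ are diagonal, with entries at most $4\kappa M/\eta^2$. Apply (7) to copies of $X-T$. The average $\hat T$ of $O(\kappa M\chi/(\eta\varepsilon)^2)$ copies of $X$ then satisfies $\|\hat T-T\|\le\varepsilon$.

Let the columns of $U$ be the first $\min(\kappa,|\Sigma|)$ right singular vectors of $\hat T$. Since $T$ has rank at most $\kappa$, we have $\|\hat T(I-UU^{\mathsf T})\|\le\varepsilon$, and so $\|T(I-UU^{\mathsf T})\|\le2\varepsilon$. The rows of $T$ in class $a$ are multiples of $v_a$, and the squares of the multipliers add up to at least $\eta/2$. Thus

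$$\|v_a-v_aUU^{\mathsf T}\|\le2\varepsilon\sqrt{2/\eta}\le3\varepsilon/\eta^2.\tag{9}$$

*Third batch: individual symbols.* For $x$ in class $a$, let $Y_x$ be row $x$ of $XU$, divided by $\sqrt{\hat\mu(x)}$. Its mean is $(\mu(x)/\hat\mu(x))\,v_aU$, which is within $3\varepsilon/\eta^2$ of $v_aU$. The squared norms of the rows of $U$ add up to at most $\kappa$, so

$$\mathbb E\|Y_x\|^2\le\frac{8\kappa}{\eta^2\mu(x)}\le\frac{8\kappa M}{\eta^3}.$$

By Chebyshev's inequality, an average of $O(\kappa^2M/(\eta^3\varepsilon^2))$ copies estimates a given coordinate of $\mathbb EY_x$ within $\varepsilon/\sqrt\kappa$ with probability at least $3/4$. Take the coordinatewise median of $O(\chi)$ such averages. This gives, for all $x$, a vector $\hat Y_x$ within $\varepsilon$ of $\mathbb EY_x$. Together with (9),

$$\|\hat Y_xU^{\mathsf T}-v_{\mathrm{cl}(x)}\|\le\zeta,\qquad\text{where }\zeta=\frac{7\varepsilon}{\eta^2}=\frac{\eta^2}{8\kappa}.$$

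Join $x$ and $x'$ by an edge if $\|\hat Y_x-\hat Y_{x'}\|\le2\zeta$. Symbols of the same class are joined. The class vectors $v_a$ of joined symbols are within $4\zeta$ of each other. There are at most $\kappa$ classes, so the class vectors in one connected component are within $4\kappa\zeta=\eta^2/2$ of each other. By (8), classes that violate stability for $\tau$ lie in different components.

Let $\pi'$ be the common refinement of $\pi$ and of these component partitions, over all tests. It has the required properties.

The argument uses only that $U$ has at most $\kappa$ orthonormal columns and that $\|\hat T(I-UU^{\mathsf T})\|=O(\varepsilon)$. So, with slightly different absolute constants, arithmetic of polynomial precision suffices. □

**Prop. 8** *Let $P$ be $(\ell,\eta)$-transparent. From $(\kappa\ell/(\eta\delta))^{O(1)}M\log M$ strings, in time polynomial in the sample size and $\kappa^\ell$, one can find the following with probability at least $1-\delta$: a partition of $\Sigma$ into unions of classes, and a list of its frames whose union is exactly the set of short strings of $L$.*

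**Proof.** There are at most $\kappa+2$ stages. Each uses fresh strings and is allowed failure probability $\delta/(\kappa+2)$.

Every symbol occurs in a random string with probability at least $\eta/M$. Every one-symbol string of $L$ also has probability at least $\eta/M$. The first stage therefore finds $\Sigma$ and divides it into $\Sigma\cap L$ and the rest. These sets are unions of classes, and no refinement of this partition has a mixed frame of length 1.

Apply Lemma 7 until the partition stops changing, which takes at most $\kappa$ rounds. Abort if more than $\kappa$ blocks ever appear. The final partition is $\eta$-stable, so by (T2) it has no short mixed frame.

Finally, record the frames of the short strings in a new batch. There are at most $\ell\kappa^\ell$ short frames, and each one that meets $L$ has probability at least $\eta$. So exactly the short frames that meet $L$ are recorded. As none is mixed, each is contained in $L$. □

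Applying Theorem 6 and Proposition 8 with $\delta/2$ gives a result with explicit bounds that involves no grammar.

**Thm. 9** *Let $L$ be any language with a $q$-spread source that has at most $\kappa$ classes and rarity at most $M$. Suppose that every symbol occurs in a string of $L$ of length at most $\ell$, where $\kappa,\ell\ge2$. Given these bounds, $\sigma$, $\delta$ and*

$$\Big(\frac{\kappa\ell}{q\sigma\delta}\Big)^{O(\ell(\kappa+\ell))}M\log M$$

*independent strings from the $\sigma$-perturbation, one can compute an exact description of the strings of $L$ of length at most $\ell$, with probability at least $1-\delta$ and in time polynomial in the sample size.*

## 6. Consequences for the Complexity of Learning

We now pass from short strings to the whole language. We also remove the need to know $q,\sigma,\delta$ and $M$.

Fix $d$ and put $\kappa=2^d$. A *skeleton* is a grammar with at most $d$ types over an alphabet of at most $\kappa$ letters. Up to renaming there are finitely many skeletons, and they can be listed. Hence there is a number $\ell_0(d)\ge2$ with two properties:

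1. Skeletons over the same alphabet that agree on all strings of length at most $\ell_0(d)$ generate the same language.
2. A letter that occurs in the language of a skeleton occurs in one of its strings of length at most $\ell_0(d)$.

The learner does not need to know this number. For $s\ge2$ put $\eta_s=(\kappa s^4)^{-c_0s(\kappa+s)}$.

**The learner.** The input is $d$ and a list $D$ of strings, which is split into two halves.

1. For each symbol $x$ in the first half, let $\hat\psi(x)$ be the fraction of positions that carry $x$, averaged over the strings of this half. Put $M'=\lceil2/\min_x\hat\psi(x)\rceil$.
2. Find the largest $s\ge2$ for which the second half has enough strings to run Proposition 8 with parameters $\kappa$, $\ell=s$, $\eta=\eta_s$, $\delta=1/s$ and $M'$. Run it, obtaining a partition $\pi$ and a list of frames.
3. Among the skeletons whose letters are the blocks of $\pi$, retain those whose strings of length at most $s$ are exactly the listed frames. Lift them to $\Sigma$, and output a lift of least Hölder norm.

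If a step cannot be completed, the learner outputs the empty grammar.

We may take the number of strings required in step 2 to be at least $1/\eta_s\ge s\kappa^s$. So the learner runs in time $g(d)\,\|D\|^{O(1)}$ for a computable function $g$.

Call a grammar *optimal* for $G$ if it generates $\mathrm L(G)$, has at most $d$ types, and has least Hölder norm among all grammars with these two properties.

**Lem. 10** *There is a function $f_0$ with the following property. Let $G$ have at most $d$ types, and let $(\mathrm{cl},P,\varphi)$ be a source for $G$ of rarity $M$. Let $s_0\ge\ell_0(d)$, and suppose that $P$ is $(s,\eta_s)$-transparent for all $s\ge s_0$. From at least $f_0(d,s_0)M\log M$ independent strings, the learner outputs an optimal grammar with probability at least $1-2/s_0$.*

**Proof.** By (T1), the expectation of $\hat\psi(x)$ lies between $\eta_{s_0}\varphi(x)$ and $\varphi(x)$. If $f_0$ is large enough, then with probability at least $1-1/s_0$ all these estimates are within a factor 2 of their expectations. In that case

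$$M\le M'\le5M/\eta_{s_0}.$$

After enlarging $f_0$, step 2 then selects some $s\ge s_0$. The second half of the sample is independent of $M'$ and $s$, so step 2 succeeds with probability at least $1-1/s_0$. Assume that it does.

A retained skeleton can be lifted to $\Gamma$, since the blocks of $\pi$ are unions of classes. This lift and $G$ are both skeletons over $\Gamma$, and they agree up to length $s\ge\ell_0(d)$. So every retained skeleton lifts to a grammar for $\mathrm L(G)$.

Conversely, let $G'$ be any grammar for $\mathrm L(G)$ with at most $d$ types. In each block $C$ choose a symbol $x_C$ that minimizes $|G'(x_C)|$, and put $H(C)=G'(x_C)$. The skeleton $H$ generates $C_1\cdots C_n$ exactly when $x_{C_1}\cdots x_{C_n}\in\mathrm L(G)$. For $n\le s$, this holds exactly when that frame is listed. So $H$ is retained. Its lift gives no symbol more types than $G'$ does, and hence the output is optimal. □

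**Thm. 11** *There is a function $f$ with the following property. Let $G$ be a categorial grammar with at most $d$ types, over a lexicon of any size. Take any $q$-spread source for $G$, and let $M$ be its rarity. Let $D$ consist of at least*

$$f(d,q,\sigma,\delta)\,M\log M$$

*independent strings from its $\sigma$-perturbation. Given only $d$ and $D$, the learner runs in time $g(d)\,\|D\|^{O(1)}$. With probability at least $1-\delta$ over the perturbation and the sample, it outputs a grammar that generates exactly $\mathrm L(G)$ and is optimal for $G$.*

**Proof.** Put $s_0=\max(\ell_0(d),\lceil3/(q\sigma\delta)\rceil)$. For each $s\ge s_0$, apply Theorem 6 with $\ell=s$ and failure probability $\delta/(3s^2)$. The corresponding value of $\Lambda$ is $3\kappa s^3/(q\sigma\delta)\le\kappa s^4$. So, with probability at least $1-\delta/3$, the perturbation is $(s,\eta_s)$-transparent for all $s\ge s_0$ at once. Now apply Lemma 10 and note that $2/s_0\le2\delta/3$. □

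Thus, when the learner succeeds, it stays within every bound on the chosen Hölder norm that the target satisfies. For $p=\infty$, for instance, a $k$-valued target yields a $k$-valued hypothesis.

For an unambiguous weighted grammar, the perturbation merely changes the weights. It can therefore be removed from the statement.

**Cor. 12** *Let $H$ be an unambiguous skeleton whose language uses every letter of its alphabet $\Gamma$. For Lebesgue-almost every admissible weight vector $\theta$ and every $\delta>0$, there is a constant $C$ with the following property. For every lexicon $\Sigma$ and every source $(\mathrm{cl},Q_\theta,\varphi)$ of rarity $M$, the learner finds an optimal grammar for $H\circ\mathrm{cl}$ from $CM\log M$ or more independent strings, with probability at least $1-\delta$.*

**Proof.** Let $\Theta$ be the set of admissible vectors. Let $\mathcal N\subseteq\Theta$ be the Borel set of those $\theta$ for which $Q_\theta$ fails to be $(s,\eta_s)$-transparent for infinitely many $s$. By Lemma 10 it suffices to show that $\mathcal N$ is a null set.

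Let $\Phi_{\beta,\lambda}$ raise every weight to the power $\beta$ and then multiply the weight of each assignment to $a$ by $\lambda_a$. This is a diffeomorphism of the positive orthant. Because $H$ is unambiguous, $Q_{\Phi_{\beta,\lambda}(\theta)}$ is exactly the perturbation of $Q_\theta$ by $(\beta,\lambda)$.

Take $\sigma=1/2$, and let $\delta$ tend to 0 in the proof of Theorem 11. This shows that, for each $\theta\in\Theta$, we have $\Phi_{\beta,\lambda}(\theta)\notin\mathcal N$ for almost all $(\beta,\lambda)$. By Fubini's theorem, $\mathcal N\cap\Phi_{\beta,\lambda}(\Theta)$ is null for almost all $(\beta,\lambda)$.

Choose a sequence of such pairs for which $\Phi_{\beta,\lambda}$ tends to the identity. The corresponding sets $\Phi_{\beta,\lambda}(\Theta)$ cover the interior of $\Theta$. The boundary of $\Theta$ is null, because $\Theta$ is convex in logarithmic coordinates. □

## 7. Hardness Results

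We first show that the exceptional weights are a real obstacle. We use the assumption on Goldreich's generator [22] that Daniely and Vardi [23] use to derive hardness of learning, and we follow their style of reduction.

**Assumption.** *For every $e>1$ there are $r$ and $\Psi:\{0,1\}^r\to\{0,1\}$ such that no probabilistic polynomial-time algorithm distinguishes the following two inputs with advantage more than $1/3$. Both consist of $n^e$ independent uniform $r$-tuples of distinct elements of $\{1,\dots,n\}$, each with a label. In the first input, $(x_1,\dots,x_r)$ has the label $\Psi(b_{x_1},\dots,b_{x_r})$, for one uniformly chosen $b\in\{0,1\}^n$. In the second, the labels are independent uniform bits.*

**Thm. 13** *Under this assumption, for every $e\ge1$ there is a $d$ for which no algorithm solves the following problem in time $O(M^e)$ with probability at least $2/3$. The algorithm is given $M$ and can sample an unperturbed $\frac13$-spread source of rarity at most $M$, arising from an unambiguous weighted grammar with at most $d$ types. It must output a categorial grammar for the same language.*

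**Proof.** Take $r$ and $\Psi$ for the exponent $e+1$. Clearly $\Psi$ is not constant. Fix disjoint sets $V_1,\dots,V_r\subseteq\{1,\dots,n\}$ of size $\lfloor n/r\rfloor$. The lexicon consists of their elements and two label symbols. Given $b$, assign the primitive type $A_{i,b_x}$ to each $x\in V_i$. To the label $y$ assign all types

$$A_{r,a_r}\backslash(\cdots\backslash(A_{1,a_1}\backslash t)\cdots)\qquad\text{with }\Psi(a_1,\dots,a_r)=y .$$

This grammar is unambiguous and has at most $d=2r+2^{r+1}$ types. It generates the strings $x_1\cdots x_ry$ with $x_i\in V_i$ and $y=\Psi(b_{x_1},\dots,b_{x_r})$.

With probability $1-o(1)$, each bit value is taken by at least a third of each $V_i$. The uniform distribution on the language is then a $\frac13$-spread source with $2r+2$ classes and rarity at most $n$. It arises by weighting the assignment of $A_{i,a}$ with the proportion of $V_i$ that has bit $a$, and giving everything else weight 1.

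Suppose that the algorithm exists. Given labeled tuples, keep those in $V_1\times\cdots\times V_r$ and read them as strings. With probability $1-o(1)$ there are $\Omega(n^{e+1})$ of them. Run the algorithm on these strings with $M=n$, stopping it at its time bound. Then take ten unused strings. Accept if the output grammar generates all ten, and none of the ten strings obtained by flipping their labels. This takes polynomial time.

The first kind of input is accepted with probability at least $2/3-o(1)$. For the second kind, the ten labels are independent of the output grammar and of the tuples, so the acceptance probability is at most $2^{-10}$. This contradicts the assumption. □

Two features of the sample bound in Theorem 11 are necessary without any assumption.

**Prop. 14** *For any learner that identifies the language in the setting of Theorem 11 with $\delta=1/4$:*

1. *the factor $M\log M$ cannot be replaced by $o(M\log M)$, even for $d=1$;*
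2. *the function $f$ has no computable upper bound.*

**Proof.** (1) Let the lexicon be a random set of $M$ out of $M+1$ given symbols, all of type $t$ and equally frequent. There is one pattern, so perturbation has no effect. By the coupon collector bound, after $\frac12M\ln M$ strings at least three of the $M+1$ symbols are unseen, with probability $1-o(1)$. Each unseen symbol is equally likely to be the missing one. So the success probability is at most $1/3+o(1)$.

(2) Let $G_1$ and $G_2$ be grammars whose languages use the same alphabet $\Sigma$. Choose $d\ge|\Sigma|$ so that both have at most $d$ types. Take singleton classes, so that $M=2$, and take $\sigma=1/2$. Put $q=1/(2|\Sigma|)$, and let $Q_i(w)$ be proportional to $q^{|w|}$ on $\mathrm L(G_i)$. Both sources are $q$-spread.

Let $n_0$ be the length of a shortest string of $\mathrm L(G_1)$. Suppose that the languages agree up to length $n\ge n_0$. Under a common perturbation, the two sources then have total variation distance at most $2^{-n}(2/q^2)^{n_0}$. If the languages differ and $m$ strings suffice for both, then $m\,2^{-n}(2/q^2)^{n_0}\ge1/2$. A computable bound on $m$ would thus bound the length of a shortest string on which the grammars disagree. This would decide the equivalence of context-free grammars, which is impossible. □

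## 8. Conclusions and Future Research

Table 1 collects our results. For perturbed class-based sources, they confirm the suggestion of Costa Florêncio and Fernau that the number of distinct types is a suitable parameter for large lexicons.

| Class-based source | Goal | Result |
|---|---|---|
| perturbed, any language | strings of length at most $\ell$ | $O(M\log M)$ strings, explicit constant |
| perturbed, grammar with $d$ types | whole language, least Hölder norm | FPT, $\Theta(M\log M)$ strings |
| unambiguous grammar, almost all weights | whole language, least Hölder norm | $O(M\log M)$ strings, constant depends on the weights |
| unambiguous grammar, all weights | whole language | not FPT, assuming local pseudorandom generators |

Table 1: Overview of the results. All sources are $q$-spread.

The results concern the dependence on the lexicon. The skeleton is found by exhaustive search, and our constants are far too large for practical use.

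Two questions about the model remain open. First, Theorem 11 covers ambiguous grammars, but for them the exponent $\beta$ need not correspond to a change of weights. We do not know whether Corollary 12 holds for all ambiguous grammars. Steps 1–3 of the proof of Theorem 6 still apply with $\beta=1$, so only a replacement for Step 4 is needed.

Second, our symbols depend on their context only through their class. It would be desirable to let each symbol have its own preferences among its types. The union bound over partitions is then no longer available, and another argument would be required.
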